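# Global Optimality of ADMM for Weighted Nuclear Norm Regression under Isotropic Gaussian Design: The Sharp Sample Size at Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with a weighted nuclear norm penalty is non-convex when the weights increase. Suh, Lin and Huo proposed an ADMM algorithm for this problem and left open whether it reaches the global minimizer. We answer the question for an isotropic Gaussian design with $n$ observations, $d_1$ predictors, $d_2$ responses and a coefficient matrix of fixed rank $r$. Suppose that the nonzero singular values exceed a constant multiple of the noise level, that the first $r$ penalty levels are at most of that order, and that the remaining ones exceed it. If $d_1+d_2\to\infty$ and $(d_1+d_2)/n\to0$, then with probability tending to one the objective has exactly one local minimizer. For fixed weights, ADMM then converges to it from almost every initialization. No separation between the nonzero singular values is needed. The sample size condition is sharp: if $n=O(d_1+d_2)$ and the first three weights are distinct, some rank-three signals produce spurious local minimizers with probability bounded away from zero. The conclusion can also fail under an arbitrarily small fixed departure from isotropy.

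**KEYWORDS** Weighted Nuclear Norm, Low-rank Matrix, Non-convex Optimization, Global Convergence, Spurious Local Minima

## 1 | INTRODUCTION

We study the multivariate linear regression model

$$Y=X\Theta^\star+E, \tag{1}$$

where $X\in\mathbb R^{n\times d_1}$, $\Theta^\star\in\mathbb R^{d_1\times d_2}$, and the entries of $E$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $X$. Put $p=\min(d_1,d_2)$ and $d=d_1+d_2$, and let $\sigma_j(\cdot)$ denote the $j$th largest singular value.

Suh, Lin and Huo (henceforth SLH) estimate a low-rank $\Theta^\star$ by minimizing

$$F(\Theta)=\frac1{2n}\|Y-X\Theta\|_F^2+\sum_{j=1}^p w_j\sigma_j(\Theta),\qquad w_j=\lambda_n\omega_j,\quad 0\le w_1\le\dots\le w_p. \tag{2}$$

The second term is the weighted nuclear norm (WNN). Increasing weights reduce the bias of the leading singular values, but they destroy convexity. The convergence theorem of SLH says that their algorithm, WMVR-ADMM, reaches a stationary point. Their error bound concerns the global minimizer. The first open problem in their paper asks whether the two coincide, as their experiments with random initializations suggest.

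The difficulty is that the penalty has concave kinks. At $\mathrm{diag}(1+x,1-x)$ it equals $w_1+w_2-(w_2-w_1)|x|$ for $|x|\le1$. No amount of curvature in the loss can therefore make (2) convex.

### 1.1 | Contributions

We prove that, under an isotropic Gaussian design, $F$ has exactly one local minimizer with high probability (Theorem 3). Consider a rank-$r$ signal whose nonzero singular values exceed a constant multiple of the noise level $\sigma\sqrt{d/n}$. With the tuning of SLH and bounded $\omega_r$, the failure probability is at most of order

$$r^4\sqrt{(d/n)\log(n/d)}+e^{-d/6}.$$

The theorem also covers approximately low-rank signals with a spectral gap at $r$, and it holds simultaneously over a class of weights. For fixed weights, WMVR-ADMM converges to this minimizer from almost every initialization (Theorem 2). The error bound of SLH then applies to the matrix that is actually computed.

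At fixed rank, the condition $d/n\to0$ cannot be improved (Theorem 7 and Corollary 8). If $n=O(d)$ and $\omega_1<\omega_2<\omega_3$, some rank-three signals produce, with probability bounded below, a local minimizer at distance of order $\lambda_n$ from every global one. For a covariance with condition number $1+\varepsilon$, the same can happen with probability tending to one although $d/n\to0$.

A direct perturbation of the orthogonal design does not reach this sample size. The design perturbs the optimality conditions by about $\sigma d/n$ in operator norm, whereas the noise separates equal singular values by only $\sigma/\sqrt n$. Comparing the two would require $n\gg d^2$. We show that the mean of the perturbation respects the rotational symmetry of the signal space, and for that reason creates no new local minimizer. Only its fluctuation matters, and at fixed rank this is of order $\sigma\sqrt d/n$.

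### 1.2 | Additional Related Literature

Global solutions of WNN problems are known for orthogonal designs and for a penalty on $X\Theta$ (Chen et al., 2013; Gu et al., 2017). Iglesias et al. (2020) give a smooth bilinear parametrization for general designs. Reduced-rank regression has no spurious local minima (Baldi and Hornik, 1989). Landscape results under restricted isometry cover rank constraints, with or without an unweighted nuclear norm (Ge et al., 2017; Zhu et al., 2018; McRae and Zhang, 2026). The analyses of folded concave penalties by Loh and Wainwright (2017) and Gui et al. (2016) need a penalty that becomes convex after adding a quadratic. None of these results covers (2) with general increasing weights.

Several of our tools are borrowed. The envelope in Section 2 is of the kind studied by Themelis and Patrinos (2020). The saddle avoidance argument follows Lee et al. (2019) and Liu and Yin (2019), and the use of generic data is related to Davis and Drusvyatskiy (2022). Splitting a spectral perturbation into a symmetric bias and a dimension-free fluctuation is in the spirit of Koltchinskii and Xia (2016). The principle that a local optimum must sort two spectra goes back to Brockett (1991).

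### 1.3 | Organization

Section 2 shows that WMVR-ADMM converges to a local minimizer. Section 3 proves that the local minimizer is unique. Section 4 shows that the conditions are sharp, and Section 5 lists what remains open. Technical proofs are in the Appendix.

We write $\|\cdot\|$ for the operator norm and measure derivatives of matrix maps in the induced norm. We put $\|\Delta\|_K^2=\mathrm{tr}(\Delta^\top K\Delta)$. The letter $C$ denotes absolute constants that may change between lines.

## 2 | WMVR-ADMM AND CONVERGENCE ANALYSIS

We first recall the algorithm and describe the local minimizers of $F$. We then prove that the algorithm converges to one of them. In this section $X$ is any fixed matrix of full column rank.

### 2.1 | The Algorithm and Local Minimizers

Let $A=X^\top X/n$, $S=X^\top Y/n$ and $L=A^{-1}S$. Up to a constant, the loss in (2) is $\frac12\|\Theta-L\|_A^2$.

For $\rho>0$, let $\mathrm{prox}(B)$ be the set of minimizers of $\frac\rho2\|\Theta-B\|_F^2+\sum_jw_j\sigma_j(\Theta)$. By von Neumann's trace inequality and its equality case, this set consists of the matrices

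$$\sum_j(\beta_j-w_j/\rho)_+\,u_jv_j^\top, \tag{3}$$

where $B=\sum_j\beta_ju_jv_j^\top$ ranges over the ordered singular value decompositions of $B$. WMVR-ADMM iterates

$$\begin{aligned}
\Theta^{(k+1)}&\in\mathrm{prox}(\Gamma^{(k)}-\Lambda^{(k)}/\rho),\\
\Gamma^{(k+1)}&=(A+\rho I)^{-1}(S+\rho\Theta^{(k+1)}+\Lambda^{(k)}),\\
\Lambda^{(k+1)}&=\Lambda^{(k)}+\rho(\Theta^{(k+1)}-\Gamma^{(k+1)}).
\end{aligned}$$

For $\rho>\|A\|$, put $K=\rho I-A$ and

$$\mathcal E(\Gamma)=\min_\Theta\Big\{F(\Theta)+\tfrac12\|\Theta-\Gamma\|_K^2\Big\}. \tag{4}$$

The minimizers in (4) form the set $\mathrm{prox}(B(\Gamma))$, where $B(\Gamma)=(S+K\Gamma)/\rho$.

**Lemma 1** *Let $\Theta$ be a local minimizer of $F$ of rank $k$, and let $Z=A(L-\Theta)$. There are orthonormal systems $(u_j)_{j\le p}$ and $(v_j)_{j\le p}$ such that $\Theta=\sum s_ju_jv_j^\top$ with $s_j=\sigma_j(\Theta)$, and $Z=\sum z_ju_jv_j^\top$ with*

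$$z_j=w_j\ \ (j\le k),\qquad w_{k+1}\ge z_{k+1}\ge\dots\ge z_p\ge0. \tag{5}$$

*Moreover,*

$$z_j-z_i\le\|A\|(s_i-s_j)\qquad\text{for all }i<j. \tag{6}$$

**Proof** Since $F\ge0$, the matrix $\Theta$ attains the minimum in $\mathcal E(\Theta)$ when $\rho$ is large. Hence $\Theta\in\mathrm{prox}(\Theta+Z/\rho)$, and (3) gives (5).

Suppose that $s_i>s_j$, and rotate the pairs $(u_i,u_j)$ and $(v_i,v_j)$ through the same angle $\alpha$. The penalty is unchanged, and the loss changes by

$$\alpha^2(s_i-s_j)\Big\{z_i-z_j+\tfrac12(s_i-s_j)(u_i^\top Au_i+u_j^\top Au_j)\Big\}+o(\alpha^2).$$

This proves (6) in that case. If $s_i=s_j>0$, adding $\alpha u_jv_j^\top$ with small $\alpha>0$ changes $F$ by at most $\alpha(z_i-z_j)+O(\alpha^2)$, so $z_j\le z_i$. If $s_i=s_j=0$, then (6) follows from (5). □

### 2.2 | Convergence of WMVR-ADMM

**Theorem 2** *Fix $X$ of full column rank, the weights, and $\rho>\|A\|$. With probability one under (1), the following holds for Lebesgue-almost every $(\Gamma^{(0)},\Lambda^{(0)})$. The sequence $\Theta^{(k)}$ converges, at an asymptotically linear rate, to a strict local minimizer of $F$.*

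The theorem covers the non-degenerate Gaussian initializations in the experiments of SLH, as well as arbitrarily small continuous perturbations of zero. It does not cover the exact zero initialization.

#### 2.2.1 | Proof of Theorem 2

**Step 1: descent.** For $k\ge1$ we have $\Lambda^{(k)}=A\Gamma^{(k)}-S$. The iteration therefore reduces to

$$\Gamma^+=\Gamma+\rho(A+\rho I)^{-1}(\Theta-\Gamma),\qquad \Theta\in\mathrm{prox}(B(\Gamma)).$$

Since $\Theta-\Gamma^+=A(A+\rho I)^{-1}(\Theta-\Gamma)$, using $\Theta$ as a candidate in $\mathcal E(\Gamma^+)$ gives

$$\mathcal E(\Gamma^+)\le\mathcal E(\Gamma)-\tfrac38\|\Theta-\Gamma\|_K^2. \tag{7}$$

The function $\mathcal E$ is coercive and nonnegative. Hence the iterates are bounded, their increments vanish, and every limit point is a fixed point, meaning that $\Gamma\in\mathrm{prox}(B(\Gamma))$.

**Step 2: generic data.** Let $\mathcal B$ be the closed null set of matrices whose singular values satisfy one of the equations $\beta_j=\beta_{j+1}$, $\beta_p=0$ or $\beta_j=w_j/\rho$. Off $\mathcal B$, prox is single-valued and smooth. Call $\Gamma$ regular if $B(\Gamma)\notin\mathcal B$. Near such a point, $\nabla\mathcal E(\Gamma)=K\{\Gamma-\mathrm{prox}(B(\Gamma))\}$.

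At a fixed point, $S=\rho B-K\Gamma$ with $\Gamma\in\mathrm{prox}(B)$. By (3), the right side is a locally Lipschitz function of the singular vectors and singular values of $B$. These parameters have total dimension $d_1d_2$, and the condition $B\in\mathcal B$ removes one dimension. Thus, for almost every $S$, all fixed points are regular.

By Sard's theorem, almost every $S$ is also a regular value of $B\mapsto\rho B-K\,\mathrm{prox}(B)$ off $\mathcal B$. This means that $\nabla^2\mathcal E$ is invertible at every fixed point. Since $S$ has a density, both properties hold almost surely. The fixed points are then isolated, so the iterates converge.

**Step 3: saddle points.** At regular points the iteration is $\Gamma\mapsto\Gamma-P\nabla\mathcal E(\Gamma)$, where $P^{-1}=K(A+\rho I)/\rho\succ K$. By (4), $\nabla^2\mathcal E\preceq K$. The Jacobian $I-P\nabla^2\mathcal E$ therefore has positive eigenvalues, and the iteration is a local diffeomorphism.

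If $\nabla^2\mathcal E$ has a negative eigenvalue at a fixed point, the Jacobian has an eigenvalue above one. By the stable manifold theorem (Shub, 1987), every orbit converging to that point eventually enters a submanifold of positive codimension. Local diffeomorphisms pull null sets back to null sets. Hence almost no $\Gamma^{(1)}$ has an orbit that meets one of these countably many submanifolds or an irregular point. For fixed $\Gamma^{(0)}-\Lambda^{(0)}/\rho$, the map $\Lambda^{(0)}\mapsto\Gamma^{(1)}$ is an affine bijection, so the exceptional initial pairs also form a null set.

**Step 4: the limit.** For every other initial pair, $\nabla^2\mathcal E\succ0$ at the limit. The eigenvalues of the Jacobian then lie in $(0,1)$, which gives the linear rate. Since $\mathcal E\le F$, with equality at fixed points, the limit is a strict local minimizer of $F$. □

## 3 | THE LANDSCAPE UNDER GAUSSIAN DESIGN

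Subsection 3.1 states the assumptions and the main theorem. Subsection 3.2 gives three lemmas that reduce the problem to $r\times r$ matrices. The theorem is proved in subsection 3.3.

### 3.1 | Assumptions and Main Theorem

Fix $1\le r\le p$ and put $\tau=\sigma_{r+1}(\Theta^\star)+3\sigma\sqrt{d/n}$, with $\sigma_{p+1}=0$. For a large absolute constant $C_0$ and a small one $c_0$, we assume the following.

**(A1)** The entries of $X$ are independent $\mathcal N(0,1)$ variables.

**(A2)** $\sigma_r(\Theta^\star)\ge C_0\tau$.

**(A3)** The number $b$ satisfies $\tau\le b\le c_0\sigma/r$.

Let $\mathcal W$ be the set of non-decreasing nonnegative weights with $w_r\le b$ and, if $r<p$, with $w_{r+1}\ge\tau$. For a matrix $M$, write $\mathrm{gap}(M)=\min_{j<r}\{\sigma_j(M)-\sigma_{j+1}(M)\}$, which is infinite if $r=1$.

**Theorem 3** *There are absolute constants $C_0,c_0,C_1$ such that the following holds under (A1)–(A3), for any $1\le u\le\sqrt d$. With probability at least*

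$$1-3e^{-d/6}-2e^{-u^2}-C_1r^3(r+u)\,b/\sigma, \tag{8}$$

*simultaneously for all weights in $\mathcal W$, the function $F$ has exactly one local minimizer $\widehat\Theta$. It has rank at most $r$ and satisfies $\|\widehat\Theta-\Theta^\star\|\le2b$. If $\mathrm{gap}(\Theta^\star)\ge C_1\sigma(r+u)/\sqrt n$, the last term in (8) can be omitted.*

We record three consequences.

1. Since $F$ is coercive, $\widehat\Theta$ is its global minimizer. By Theorem 2, for fixed weights in $\mathcal W$ and any $\rho>\|A\|$ chosen from $X$, WMVR-ADMM converges to $\widehat\Theta$ from almost every initialization.

2. Let $\Theta^\star$ have rank $r$ and satisfy (A2). Theorem 7 of SLH takes $\lambda_n=10\sigma\sqrt{d/n}$ and $\omega_1>1/2$. These weights belong to $\mathcal W$ with $b=\lambda_n\omega_r$. The choice $u^2=\min\{d,\log(n/d)\}$ gives the bound in subsection 1.1.

3. In the same setting, SLH start from $\omega_j=1$ and repeatedly set $\omega_j=1/\{\sigma_j(\widehat\Theta)+\epsilon\}$ with $\epsilon=10^{-3}$. A minimizer of rank at most $r$ yields $\omega_r\le\omega_{r+1}=1/\epsilon$. By induction, all these weights lie in $\mathcal W$ with $b=\lambda_n/\epsilon$. When (A3) holds for this $b$, every problem in the reweighting scheme has a single local minimizer, on one event.

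### 3.2 | Reduction to the Signal Space

By scaling, assume that $\sigma=1$, and put $\delta=\sqrt{d/n}$. Let $U^\star D^\star V^{\star\top}$ be the leading rank-$r$ part of the singular value decomposition of $\Theta^\star$. Define

$$N=L-U^\star D^\star V^{\star\top},\qquad R=A^{-1}-I.$$

We have $L=\Theta^\star+A^{-1/2}G/\sqrt n$, where $G$ is a standard Gaussian matrix independent of $X$. By the singular value bounds of Davidson and Szarek (2001), the event

$$\mathcal A=\{\|A^{1/2}-I\|\le2\delta,\ \|G\|\le2\sqrt d\}$$

has probability at least $1-3e^{-d/6}$. On this event,

$$\|A-I\|\le5\delta,\qquad\|R\|\le5\delta,\qquad\|L-\Theta^\star\|\le2.1\delta,\qquad\|N\|\le\tau. \tag{9}$$

Consider a matrix $M$ whose leading $r$ left and right singular vectors span spaces close to those of $U^\star$ and $V^\star$. Let $P_1,P_2$ be the projections onto these spaces, and set

$$\begin{aligned}
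U(M)&=P_1U^\star(U^{\star\top}P_1U^\star)^{-1/2},& V(M)&=P_2V^\star(V^{\star\top}P_2V^\star)^{-1/2},\\
\mathrm{core}(M)&=U(M)^\top MV(M),&\mathcal Z(M,Q)&=U(M)QV(M)^\top+(I-P_1)M.
\end{aligned}$$

Thus $\mathcal Z(M,Q)$ replaces the $r\times r$ core of $M$ by $Q$ and keeps the rest. The Appendix extends these maps holomorphically to complex $M$.

Let $\mathcal D_a$ be the set of complex $r\times r$ matrices at distance less than $a$ from some real matrix $D_0$ with $\sigma_r(D_0)\ge C_0\tau$.

**Lemma 4** *There is an absolute constant $c_1$ such that the following holds when $C_0$ is large. For complex arguments with $D\in\mathcal D_{500\tau}$, $\|Q\|<4b$, $\|N'\|<2\tau$ and $\|R'\|<c_1\tau/b$, the equation*

$$M=U^\star DV^{\star\top}+N'-R'\mathcal Z(M,Q) \tag{10}$$

*has exactly one solution within distance $\tau$ of $U^\star DV^{\star\top}+N'$. This solution and $h(D,Q,N',R')=\mathrm{core}(M)$ are holomorphic, and are real for real arguments. At the solution,*

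$$\|h-D\|\le4\tau,\qquad\|U(M)-U^\star\|,\ \|V(M)-V^\star\|\le\tfrac1{100},\qquad\|\partial_M\mathcal Z\|\le Cb/\tau.$$

Call a map $\phi$ of two $r\times r$ matrices *equivariant* if $\phi(O_1DO_2^\top,O_1QO_2^\top)=O_1\phi(D,Q)O_2^\top$ for all orthogonal $O_1,O_2$. The next lemma is the key step. After an equivariant change of variables, the core hardly depends on $Q$.

**Lemma 5** *There are deterministic, smooth, equivariant maps $\bar h(D,Q)$ and $\psi(W,Q)$, defined for real $D\in\mathcal D_{100\tau}$, $W\in\mathcal D_{50\tau}$ and $\|Q\|<2b$, with the following properties.*

*(a) We have $\bar h(\psi(W,Q),Q)=W$ and $\|\psi(W,Q)-W\|\le4\tau$. The derivatives of $\bar h$ and $\psi$ in the first argument are within $1/99$ of the identity. Their derivatives in $Q$ have norm at most $C\tau$.*

*(b) On $\mathcal A$, put $\Psi(D,Q)=\psi(h(D,Q,N,R),Q)$. Let $\xi=C_2(r+u)/\sqrt n$ for a suitable absolute constant $C_2$. Outside an event of probability $2e^{-u^2}$, there is a real matrix $\widehat D$ with $\|\widehat D-D^\star\|\le\xi$ such that, for all $\|Q\|\le b$,*

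$$\|\Psi(D^\star,Q)-\widehat D\|\le b\xi,\qquad\|\partial_Q\Psi(D^\star,Q)\|\le\xi,\qquad\|\partial_D\Psi(D^\star,Q)-I\|\le\tfrac1{40}.$$

*(c) If $\mathrm{gap}(\widehat D)\le\tau$, then $\mathrm{gap}(L)\le2\,\mathrm{gap}(\widehat D)$.*

**Lemma 6** *For every $x>0$, $\ \mathbb P(\mathcal A\cap\{\mathrm{gap}(L)\le x\})\le3r^{5/2}\sqrt n\,x$.*

### 3.3 | Proof of Theorem 3

Since $r\le d$ and $u\le\sqrt d$, we have $\sqrt r\,\xi\le C_2r\tau\le C_2c_0$. Put $\eta=200\sqrt r\,b\xi$. For small $c_0$, this satisfies $\eta<\min(\tau,\xi)$.

We work on the event where $\mathcal A$ and Lemma 5(b) hold and $\mathrm{gap}(\widehat D)>\eta$. By Lemmas 5(c) and 6, its probability is at least (8). If $\mathrm{gap}(\Theta^\star)\ge3\xi$, the gap condition already follows from $\|\widehat D-D^\star\|\le\xi$, and Lemma 6 is not needed. The event does not involve the weights.

Fix weights in $\mathcal W$ and a local minimizer $\Theta$, in the notation of Lemma 1. Put

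$$M=\Theta+Z=L-RZ=\sum_j\mu_ju_jv_j^\top,\qquad\mu_j=s_j+z_j.$$

The $\mu_j$ need not be ordered. Let $a=1+5\delta\ge\|A\|$.

**Step 1: the rank and the size of $Z$.** By (5) and (6),

$$\mu_i\ge\|Z\|/a\qquad\text{for all }i\le k. \tag{11}$$

Suppose that $k>r$ or $\|Z\|>w_r$. Then $M$ has $r+1$ singular values of size at least $\|Z\|/a$. For $k>r$, this is (11). Otherwise (5) forces $k=r$ and $\mu_{r+1}=\|Z\|$. Weyl's inequality and (9) now give

$$\|Z\|/a\le\sigma_{r+1}(\Theta^\star)+2.1\delta+5\delta\|Z\|.$$

Since $\tau\le c_0$, it follows that $\|Z\|<\tau$. But $k>r$ would imply $\|Z\|\ge w_{r+1}\ge\tau$. In all cases, therefore, $k\le r$ and $\|Z\|\le b$. From $\Theta=L-A^{-1}Z$ we obtain $\|\Theta-\Theta^\star\|\le2b$.

**Step 2: passing to the core.** We have $\|M-U^\star D^\star V^{\star\top}\|\le2\tau$. Hence exactly $r$ of the $\mu_j$ are at least $(C_0-2)\tau$, and the others are at most $2\tau$. If $i\le r<j$, then $\mu_j=z_j\le a\mu_i$ by (5) and (11). The large values are thus $\mu_1,\dots,\mu_r$.

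The vectors $f_j=U(M)^\top u_j$ and $g_j=V(M)^\top v_j$, for $j\le r$, form two orthonormal bases of $\mathbb R^r$. Put

$$W=\sum_{j\le r}\mu_jf_jg_j^\top,\qquad Q=\sum_{j\le r}z_jf_jg_j^\top,\qquad\text{where }z_j=\min(\mu_j,w_j). \tag{12}$$

Then $W=\mathrm{core}(M)$ and $Z=\mathcal Z(M,Q)$. So $M$ is the solution of (10) at $(D^\star,Q,N,R)$. In particular, $Q$ determines $\Theta$.

Let $D=\psi(W,Q)=\Psi(D^\star,Q)$. Reflecting $f_j$ and $g_j$ together fixes $W$ and $Q$, so by equivariance it fixes $D$. Therefore

$$D=\sum_{j\le r}\theta_jf_jg_j^\top,\qquad|\theta_j-\mu_j|\le4\tau.$$

The $\theta_j$ are positive, so they are the singular values of $D$ in some order. Since $\|D-\widehat D\|\le b\xi$,

$$|\theta_i-\theta_j|\ge100\sqrt r\,b\xi\qquad(i\ne j). \tag{13}$$

**Step 3: a pair in the wrong order is nearly tied.** Suppose that $\theta_i<\theta_j$ for some $i<j$. Put $x=\mu_i-\mu_j$ and $\zeta=z_j-z_i$.

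Rotate $(f_i,f_j)$ and $(g_i,g_j)$ through the angle $\alpha$, and let $W_\alpha,Q_\alpha$ be the resulting versions of (12). Dots denote derivatives at $\alpha=0$. With $J=f_ig_j^\top+f_jg_i^\top$, we have $\dot W=xJ$ and $\dot Q=-\zeta J$. By equivariance, $\psi(W_\alpha,Q_\alpha)$ has derivative $(\theta_i-\theta_j)J$. Lemma 5(a) then gives

$$|\theta_i-\theta_j-x|\le|x|/99+C\tau|\zeta|. \tag{14}$$

Since $\theta_i<\theta_j$, this implies $x\le C\tau|\zeta|$. On the other hand, $x+\zeta=s_i-s_j\ge0$. If $\zeta\le0$, these two inequalities force $x=\zeta=0$, which contradicts (14). Hence $\zeta>0$. Now (6) reads $\zeta\le a(x+\zeta)$, so $x\ge-5\delta\zeta$. By (14),

$$|\theta_i-\theta_j|\le C\tau\zeta. \tag{15}$$

**Step 4: such a pair gives a descent curve.** We move the signal so that the rotated core solves (10) with the same noise and design. The derivative $\partial_Dh$ is invertible because $\partial_D\Psi$ is. The implicit function theorem therefore gives a smooth real curve $D_\alpha^\star$ through $D^\star$ with $h(D_\alpha^\star,Q_\alpha,N,R)=W_\alpha$.

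Let $M_\alpha$ be the corresponding solution of (10), and put

$$Z_\alpha=\mathcal Z(M_\alpha,Q_\alpha),\qquad\Theta_\alpha=M_\alpha-Z_\alpha,\qquad L_\alpha=U^\star D_\alpha^\star V^{\star\top}+N.$$

Then $Z_\alpha=A(L_\alpha-\Theta_\alpha)$. The matrix $\Theta_\alpha=U(M_\alpha)(W_\alpha-Q_\alpha)V(M_\alpha)^\top$ has constant singular values and shares its singular vectors with $Z_\alpha$. Thus the penalty is constant along the curve, and $\langle Z_\alpha,\partial_\alpha\Theta_\alpha\rangle=0$. For the original objective, it follows that

$$\partial_\alpha F(\Theta_\alpha)=\langle A(L_\alpha-L),\partial_\alpha\Theta_\alpha\rangle.$$

At $\alpha=0$ the first derivative vanishes, and the second equals $\langle A\dot L,\dot\Theta\rangle$. We estimate the two factors.

Differentiating $\Psi(D_\alpha^\star,Q_\alpha)=\psi(W_\alpha,Q_\alpha)$ gives

$$\partial_D\Psi[\dot D^\star]-\zeta\,\partial_Q\Psi[J]=(\theta_i-\theta_j)J.$$

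By Lemma 5(b) and (13), the second term has norm at most $b\xi\le|\theta_i-\theta_j|/100$. Hence

$$\dot L=(\theta_i-\theta_j)\,U^\star(J+\Delta_1)V^{\star\top},\qquad\|\Delta_1\|\le1/20.$$

Next, write $U=U(M)$ and $V=V(M)$. We have $\dot M=\dot L-R\dot Z$ and $\dot Z=-\zeta UJV^\top+\partial_M\mathcal Z[\dot M]$. By (9), (15) and Lemma 4, $\|\dot M\|\le C\tau\zeta+Cb\|\dot M\|$, so $\|\dot M\|\le C\tau\zeta$. Therefore

$$\dot\Theta=\dot M-\dot Z=\zeta\,(UJV^\top+\Delta_2),\qquad\|\Delta_2\|\le Cb.$$

The matrix $U^\top AU^\star(J+\Delta_1)V^{\star\top}V$ is within $1/10$ of $J$. The nuclear norm and the squared Frobenius norm of $J$ both equal $2$, and $A\dot L$ has rank at most $r$. We obtain

$$\frac{\langle A\dot L,\dot\Theta\rangle}{\zeta(\theta_i-\theta_j)}\ge2-\frac2{10}-Crb>1.$$

The second derivative is thus negative, which contradicts local minimality. We conclude that $\theta_1>\dots>\theta_r$.

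**Step 5: uniqueness.** Let $\Theta'$ be another local minimizer, and mark its quantities with primes. Both $\theta$ and $\theta'$ are ordered, so $\|\theta-\theta'\|_\infty\le\|D-D'\|$.

By equivariance, $\mathrm{diag}(\mu)=\bar h(\mathrm{diag}(\theta),\mathrm{diag}(z))$, where all three vectors are restricted to $j\le r$. The same holds with primes, and $\mathrm{diag}(\theta)$ and $\mathrm{diag}(\theta')$ lie within $8\tau$ of $D^\star$. By (12) and Lemma 5(a),

$$\|z-z'\|_\infty\le\|\mu-\mu'\|_\infty\le\tfrac{100}{99}\|D-D'\|+C\tau\|z-z'\|_\infty.$$

Hence $\|z-z'\|_\infty\le2\|D-D'\|$.

Put $O_{ij}=f_i'^\top f_j$ and $O'_{ij}=g_i'^\top g_j$. Since $O$ and $O'$ are orthogonal, every $y\in\mathbb R^r$ satisfies

$$\Big\|\sum_jy_j(f_jg_j^\top-f_j'g_j'^\top)\Big\|_F^2=\frac14\sum_{i,j}\Big\{(y_i-y_j)^2(O_{ij}+O'_{ij})^2+(y_i+y_j)^2(O_{ij}-O'_{ij})^2\Big\}.$$

Let $\ell=\max\{2,(100\sqrt r\,\xi)^{-1}\}$. By (13) and $0\le z_j\le\min(b,2\theta_j)$, we have $|z_i\pm z_j|\le\ell|\theta_i\pm\theta_j|$. The norm on the left for $y=z$ is therefore at most $\ell$ times its value for $y=\theta$. The latter value is at most $2\sqrt r\|D-D'\|$. With Lemma 5(b), this gives

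$$\|Q-Q'\|\le(2+2\ell\sqrt r)\|D-D'\|\le(2+2\ell\sqrt r)\,\xi\,\|Q-Q'\|.$$

The coefficient on the right is at most $6\sqrt r\,\xi+1/50<1$. Hence $Q=Q'$, and $\Theta=\Theta'$ by Step 2. □

## 4 | SHARPNESS OF THE CONDITIONS

We now show that neither the sample size condition nor isotropy can be dropped. Throughout this section we fix $\kappa>0$ and a sequence $0<\omega_1<\omega_2<\omega_3\le\omega_4\le\cdots$, and set $\lambda_n=\kappa\sigma\sqrt{d/n}$. We let $n,d\to\infty$ with $n\ge2d_1$ and $p\ge3$.

**Theorem 7** *In each case below there are a constant $c>0$ and rank-three matrices $\Theta^\star$ satisfying (A2) with the following property. With the stated probability, $F$ has a local minimizer at Frobenius distance at least $c\lambda_n$ from every global minimizer.*

*(a) If (A1) holds and $\liminf d/n>0$, the probability is at least $c$ for all large $n$.*

*(b) Suppose that $d/n\to0$ and that the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\mathrm{diag}((1+\varepsilon)^{-1},1,\dots,1)$ and $\varepsilon>0$ is any sufficiently small constant. Then the probability tends to one.*

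*On these events, for all sufficiently large $\rho$, WMVR-ADMM fails to reach a global minimizer from a nonempty open set of initializations.*

Theorems 3 and 7 together give a characterization that needs no lower bound on the signal.

**Corollary 8** *Assume (A1). Fix $r$ with $3\le r\le p$, and suppose that $\kappa\omega_1\ge3(C_0+1)^r$. Then*

$$\inf_{\mathrm{rank}(\Theta^\star)\le r}\mathbb P(F\text{ has exactly one local minimizer})\to1\quad\Longleftrightarrow\quad\frac{d_1+d_2}{n}\to0.$$

**Proof** Necessity follows from Theorem 7(a) along a subsequence.

For sufficiency, put $\tau_j=\sigma_{j+1}(\Theta^\star)+3\sigma\sqrt{d/n}$. Let $r'$ be the largest $j\le r$ with $\sigma_j(\Theta^\star)\ge C_0\tau_j$, or zero if there is none. For $r'<j\le r$ we have $\tau_{j-1}\le(C_0+1)\tau_j$, so $\tau_{r'}\le w_1$.

If $r'\ge1$, apply Theorem 3 with rank $r'$, $b=w_r$ and $u=\min\{\sqrt d,(n/d)^{1/4}\}$. If $r'=0$, the rank bound in Step 1 of its proof shows that zero is the only local minimizer on $\mathcal A$. □

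## 5 | CONCLUSION AND DISCUSSION

For isotropic Gaussian designs, fixed rank and the tuning of Corollary 8, WNN regression has a single local minimizer with probability tending to one, uniformly over signals, exactly when $n/(d_1+d_2)\to\infty$. This is also the regime in which the error bound of SLH vanishes. Randomly initialized WMVR-ADMM then computes the exact global minimizer. Three questions remain.

1. For signals with clustered singular values, (8) requires $n\gg r^8d$ up to a logarithm. The correct dependence on a growing rank is unknown. In particular, the experiment of SLH with $n=d_1=d_2=5r$ is not covered.

2. Theorem 2 excludes a null set of initializations and assumes fixed weights. It remains to treat the exact zero initialization, and to extend its genericity argument to weights computed from the responses.

3. Our linear rate is asymptotic and depends on the data. We do not bound the total number of iterations.

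## References

Araki, H. and Yamagami, S. (1981) An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, **81**, 89–96.

Baldi, P. and Hornik, K. (1989) Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, **2**, 53–58.

Brockett, R. W. (1991) Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, **146**, 79–91.

Chen, K., Dong, H. and Chan, K.-S. (2013) Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, **100**, 901–920.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Davis, D. and Drusvyatskiy, D. (2022) Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, **22**, 561–606.

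Ge, R., Jin, C. and Zheng, Y. (2017) No spurious local minima in nonconvex low rank problems: a unified geometric analysis. In *International Conference on Machine Learning*.

Gu, S., Xie, Q., Meng, D., Zuo, W., Feng, X. and Zhang, L. (2017) Weighted nuclear norm minimization and its applications to low level vision. *International Journal of Computer Vision*, **121**, 183–208.

Gui, H., Han, J. and Gu, Q. (2016) Towards faster rates and oracle property for low-rank matrix estimation. In *International Conference on Machine Learning*.

Iglesias, J. P., Olsson, C. and Valtonen Örnhag, M. (2020) Accurate optimization of weighted nuclear norm for non-rigid structure from motion. In *European Conference on Computer Vision*.

Kato, T. (1966) *Perturbation Theory for Linear Operators*. Springer.

Koltchinskii, V. and Xia, D. (2016) Perturbation of linear forms of singular vectors under Gaussian noise. In *High Dimensional Probability VII*, 397–423.

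Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019) First-order methods almost always avoid strict saddle points. *Mathematical Programming*, **176**, 311–337.

Liu, Y. and Yin, W. (2019) An envelope for Davis–Yin splitting and strict saddle-point avoidance. *Journal of Optimization Theory and Applications*, **181**, 567–587.

Loh, P.-L. and Wainwright, M. J. (2017) Support recovery without incoherence: a case for nonconvex regularization. *The Annals of Statistics*, **45**, 2455–2482.

McRae, A. D. and Zhang, R. Y. (2026) Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. *arXiv:2604.19381*.

Shub, M. (1987) *Global Stability of Dynamical Systems*. Springer.

Suh, N., Lin, L.-H. and Huo, X. High-dimensional multivariate linear regression with weighted nuclear norm regularization. Numbering refers to the manuscript version.

Themelis, A. and Patrinos, P. (2020) Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM Journal on Optimization*, **30**, 149–181.

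Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

Zhu, Z., Li, Q., Tang, G. and Wakin, M. B. (2018) Global optimality in low-rank matrix optimization. *IEEE Transactions on Signal Processing*, **66**, 3614–3628.

## 6 | APPENDIX

We prove Lemmas 4–6 and Theorem 7 in turn. We repeatedly use Cauchy's estimate: a holomorphic map bounded by $m$ on a ball of radius $a$ has derivative at most $m/a$ at the center.

### 6.1 | Proof of Lemma 4

Let $\gamma=C_0\tau$ and $M=U^\star D_0V^{\star\top}+H$, where $D_0$ is real, $\sigma_r(D_0)\ge\gamma$, and $H$ is complex with $\|H\|\le\gamma/100$. Consider the dilation

$$\mathcal M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

On the circle $|z|=\gamma/2$, its resolvent has norm at most $1/(0.49\gamma)$. The Riesz projection $\frac1{2\pi i}\oint(z-\mathcal M)^{-1}dz$ is therefore holomorphic in $M$ (Kato, 1966).

This projection equals its transpose. It is block diagonal, because conjugation by $\mathrm{diag}(I,-I)$ sends $\mathcal M$ to $-\mathcal M$. Write it as $\mathrm{diag}(I-P_1,I-P_2)$. This extends $P_1,P_2$ to complex $M$, and $P_1M=MP_2$.

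Apply the resolvent identity to this integral and to the one with an extra factor $z$, comparing with $H=0$. We get

$$\|P_1-U^\star U^{\star\top}\|,\ \|P_2-V^\star V^{\star\top}\|\le3\|H\|/\gamma,\qquad\|(I-P_1)M\|\le2\|H\|. \tag{16}$$

Thus $U(M)$ and $V(M)$ are holomorphic and lie within $C\|H\|/\gamma$ of $U^\star$ and $V^\star$.

We need a bound on the core that does not involve $\|D_0\|$. Put $T_1=U^{\star\top}(I-P_1)U^\star$, and define $T_2$ likewise. Then

$$\mathrm{core}(M)=(I-T_1)^{1/2}D_0(I-T_2)^{1/2}+U(M)^\top HV(M).$$

We have $T_1D_0=U^{\star\top}(I-P_1)\{(I-P_1)M-H\}V^\star$, so (16) gives $\|T_1D_0\|\le9\|H\|^2/\gamma$. The same bound holds for $D_0T_2$. Expanding the square roots in power series yields

$$\|\mathrm{core}(M)-U^{\star\top}MV^\star\|\le C\|H\|^2/\gamma. \tag{17}$$

Within distance $2\tau$ of $U^\star DV^{\star\top}+N'$, we may take $\|H\|\le504\tau$. There $\|\mathcal Z\|\le Cb$, so $\|\partial_M\mathcal Z\|\le Cb/\tau$ on the ball of radius $\tau$. For small $c_1$, the right side of (10) maps this ball into itself and is a $1/2$-contraction. Its fixed point is a uniform limit of holomorphic iterates, which are real for real arguments. Finally, for large $C_0$, (17) gives $\|h-D\|\le\tau+\|N'\|+\tau\le4\tau$. □

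### 6.2 | Proof of Lemma 5

**Truncation.** The map $\pi(H)=H\min\{1,2\delta/\|H\|\}$ is $2$-Lipschitz in operator norm. Put

$$T=\{I+\pi(A^{1/2}-I)\}^{-1},\qquad\widetilde R=T^2-I,\qquad\widetilde N=T\pi(G/\sqrt n)+\Theta^\star-U^\star D^\star V^{\star\top}.$$

On $\mathcal A$, we have $(\widetilde N,\widetilde R)=(N,R)$. Everywhere, $\|\widetilde N\|\le\tau$ and $\|\widetilde R\|\le5\delta\le2\tau$.

The map $X\mapsto(X^\top X)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami, 1981). Hence $\widetilde N$ and $\widetilde R$ are $C/\sqrt n$-Lipschitz functions of the Gaussian pair $(X,G)$, from the Frobenius norm to the operator norm.

**Part (a).** Let $t_0=c_1/(4b)$, which exceeds $4$ when $c_0$ is small. For complex $|t|<t_0$, define

$$\bar h(D,Q,t)=\mathbb E\,h(D,Q,\widetilde N,t\widetilde R).$$

This map is holomorphic and satisfies $\|\bar h-D\|\le4\tau$. By Cauchy's estimate, the $D$-derivatives of $h$ and $\bar h$ are within $1/100$ of the identity on $\mathcal D_{100\tau}$.

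Given orthogonal $O_1,O_2$, put $\widetilde O_1=U^\star O_1U^{\star\top}+I-U^\star U^{\star\top}$, and define $\widetilde O_2$ likewise. The definitions and the uniqueness in (10) give

$$h(O_1DO_2^\top,\,O_1QO_2^\top,\,\widetilde O_1N'\widetilde O_2^\top,\,\widetilde O_1R'\widetilde O_1^\top)=O_1\,h(D,Q,N',R')\,O_2^\top.$$

These rotations fix $\Theta^\star-U^\star D^\star V^{\star\top}$. By (A1), they preserve the joint law of $(\widetilde N,\widetilde R)$. Hence $\bar h$ is equivariant.

For $W\in\mathcal D_{50\tau}$, the map $D\mapsto W+D-\bar h(D,Q,t)$ is a contraction of the closed ball of radius $4\tau$ about $W$. Call its fixed point $\psi(W,Q,t)$. It is holomorphic and equivariant, and $\|\partial_W\psi-I\|\le1/99$. The maps in the lemma are $\bar h$ and $\psi$ at $t=1$.

At $t=0$, neither map depends on $Q$. By the Schwarz lemma, their values at $t=1$ and $t=0$ differ by at most $8\tau/t_0\le Cb\tau$. Cauchy's estimate in $Q$ now gives the bound $C\tau$.

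**Part (b).** By Cauchy's estimate, the derivatives of $h$ in $N'$ and $R'$ are at most $C$ and $Cb$ on the region $\|N'\|\le\tau$, $\|R'\|\le c_1\tau/(2b)$. Since $|t|b\le C$, the matrix $h(D^\star,Q,\widetilde N,t\widetilde R)$ is $C/\sqrt n$-Lipschitz in $(X,G)$, uniformly in $(Q,t)$.

Consider the centered process

$$\mathrm{Re}\;x^*\{h(D^\star,Q,\widetilde N,t\widetilde R)-\bar h(D^\star,Q,t)\}\,y,$$

indexed by complex $\|Q\|\le3b$, $|t|\le t_0/2$ and $\|x\|_2,\|y\|_2\le1$. Equip the index set with the norm $\|Q\|/b+|t|/t_0+\|x\|_2+\|y\|_2$. It is a bounded subset of a space of real dimension at most $8r^2$.

Apply Cauchy's estimate in $(Q,t)$ to the difference of $h$ at two values of $(X,G)$. This shows that each increment of the process is Lipschitz in $(X,G)$, with constant $C/\sqrt n$ times the distance between the indices. By Gaussian concentration, the increments are sub-Gaussian at that scale. The index set has $\epsilon$-covering numbers at most $(C/\epsilon)^{8r^2}$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) therefore gives

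$$\sup_{Q,t}\|h(D^\star,Q,\widetilde N,t\widetilde R)-\bar h(D^\star,Q,t)\|\le\xi_0:=C(r+u)/\sqrt n$$

with probability at least $1-2e^{-u^2}$.

Put $\Phi(Q,t)=\psi(h(D^\star,Q,\widetilde N,t\widetilde R),Q,t)$. Since $\psi(\bar h(D^\star,Q,t),Q,t)=D^\star$, we have $\|\Phi-D^\star\|\le2\xi_0$ on the same set. The matrix $\widehat D=\Phi(Q,0)$ is real and independent of $Q$. The Schwarz lemma in $t$ gives

$$\|\Phi(Q,1)-\widehat D\|\le8\xi_0/t_0\le Cb\xi_0.$$

Cauchy's estimate then gives $\|\partial_Q\Phi(Q,1)\|\le C\xi_0$ for $\|Q\|\le b$. On $\mathcal A$, we have $\Phi(Q,1)=\Psi(D^\star,Q)$. The bound on $\partial_D\Psi$ follows from the chain rule.

**Part (c).** On $\mathcal A$, we have $\bar h(\widehat D,0,0)=\mathrm{core}(L)$, whose singular values are the first $r$ singular values of $L$. There is a real matrix $D'$ within $\mathrm{gap}(\widehat D)/2$ of $\widehat D$ that has a repeated singular value.

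By equivariance under reflections and under the exchange of the two tied directions, $\bar h(D',0,0)$ also has a repeated singular value. It lies within $\mathrm{gap}(\widehat D)$ of $\mathrm{core}(L)$. Weyl's inequality completes the proof. □

### 6.3 | Proof of Lemma 6

Condition on a design with $\|A^{1/2}-I\|\le2\delta$. Since $A^{-1}\succeq I/2$, we can write

$$L=L'+U^\star\Xi V^{\star\top}/\sqrt{2n},$$

where $\Xi$ is a standard $r\times r$ Gaussian matrix independent of $L'$.

Fix $k<r$ and put $\varphi(\Xi)=\sum_{j\le k}\sigma_j(L)$. This function is convex, and $\|\nabla\varphi\|_F\le\sqrt{r/(2n)}$. Its distributional Laplacian is a nonnegative measure. By integration by parts, the integral of the Gaussian density against this measure is

$$\mathbb E\langle\Xi,\nabla\varphi\rangle\le r^{3/2}/\sqrt{2n}.$$

Let $\chi_k=\sigma_k(L)-\sigma_{k+1}(L)$, which is positive almost surely. Where it is positive, $\varphi$ is smooth. Apply second-order eigenvalue perturbation to the dilation of $L$. All terms are nonnegative, and keeping only the pair $(k,k+1)$ gives

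$$\mathrm{tr}\,\nabla^2\varphi\ge\frac{\|U^{\star\top}(u_kv_{k+1}^\top+u_{k+1}v_k^\top)V^\star\|_F^2}{4n\chi_k}.$$

Here $u_j,v_j$ are the singular vectors of $L$. On $\mathcal A$, Lemma 4 with $R'=0$ shows that the numerator is at least one. Thus $\mathbb E[1_{\mathcal A}/\chi_k]\le3r^{3/2}\sqrt n$. Markov's inequality and a union bound over $k$ give the claim. □

### 6.4 | Proof of Theorem 7

**Step 1: a three-dimensional example.** Let $\mathcal O$ be the set of symmetric $3\times3$ matrices with eigenvalues $\omega_1,\omega_2,\omega_3$. Define

$$q_{H,W}(Q)=\langle Q,W\rangle-\tfrac12\mathrm{tr}(Q^2H),\qquad Q\in\mathcal O.$$

We find a diagonal $W_0$ such that, for $H_0=\mathrm{diag}(1,0,0)$, this function has a strict local minimizer that is not global.

Shifting $Q$ by a multiple of $I$ only changes the linear term and a constant. We may therefore take the eigenvalues to be $-\alpha,0,\beta$ with $\alpha,\beta>0$. Let $W_0=\mathrm{diag}(y,x,-x)$. The six diagonal points have the following values.

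| Diagonal | Value | Diagonal | Value |
|---|---|---|---|
| $(\beta,-\alpha,0)$ | $y\beta-x\alpha-\beta^2/2$ | $(\beta,0,-\alpha)$ | $y\beta+x\alpha-\beta^2/2$ |
| $(-\alpha,0,\beta)$ | $-y\alpha-x\beta-\alpha^2/2$ | $(-\alpha,\beta,0)$ | $-y\alpha+x\beta-\alpha^2/2$ |
| $(0,\beta,-\alpha)$ | $x(\alpha+\beta)$ | $(0,-\alpha,\beta)$ | $-x(\alpha+\beta)$ |

For small $x>0$, choose $y$ so that the first two values on the left coincide. Their common value is $-\alpha\beta/2+O(x)$, and it is strictly below all three values on the right. Increase $y$ slightly. The point $Q_1=\mathrm{diag}(\beta,-\alpha,0)$ is then not optimal, but each transposition of its entries strictly increases the value.

Along a rotation through the angle $s$ in a coordinate plane, the value changes by $\sin^2s$ times the change under the corresponding transposition. The mixed second derivatives vanish by symmetry under sign changes. Thus $Q_1$ is a strict local minimizer.

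Undo the shift. By continuity, there are $\varrho>0$ and a bounded neighborhood $\mathcal V$ of $(H_0,W_0)$ such that $q=q_{H,W}$ satisfies, for all $(H,W)\in\mathcal V$,

$$\min_{\varrho\le\|Q-Q_1\|_F\le6\varrho}q(Q)>q(Q_1),\qquad\min_{\|Q-Q_1\|_F\le6\varrho}q(Q)>\min_{\mathcal O}q. \tag{18}$$

**Step 2: the strong-signal limit.** Let the leading $3\times3$ block of $\Theta^\star$ be $\theta I+\varepsilon t\lambda_nW_0$, and let its other entries vanish. The positive numbers $\varepsilon,t$ are chosen in Step 4. Put $\Pi=\mathrm{diag}(I_3,0)$. The matrix $L^\circ=L-\theta\Pi$ does not depend on $\theta$. Define $H$ and $W$ through the leading blocks

$$(A^{-1})_{11}=t(I+\varepsilon H),\qquad L^\circ_{11}=\varepsilon t\lambda_nW.$$

Write $\Theta=\theta\Pi+\Delta$. As $\theta\to\infty$, its first three singular values minus $\theta$ converge to the eigenvalues of $(\Delta_{11}+\Delta_{11}^\top)/2$. The others converge to the singular values of $\Delta_{22}$. Both limits are locally uniform in $\Delta$.

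After subtracting a constant, $F$ therefore converges locally uniformly to $F_1(\Delta_{\cdot1})+F_2(\Delta_{\cdot2})$. Here $\Delta_{\cdot1}$ consists of the first three columns of $\Delta$, and $\Delta_{\cdot2}$ of the rest. The function $F_2$ is continuous and coercive.

The limiting penalty on the first block is $\lambda_n\min_{Q\in\mathcal O}\langle Q,\Delta_{11}\rangle$. Complete the square, and note that $\mathrm{tr}\,Q^2$ is constant on $\mathcal O$. Up to an additive constant,

$$\frac{F_1(\Delta_{\cdot1})}{t\lambda_n^2}=\min_{Q\in\mathcal O}\Big\{\tfrac12|\Delta_{\cdot1}-\Delta_Q|^2+\varepsilon q_{H,W}(Q)\Big\}, \tag{19}$$

where $\Delta_Q=L^\circ_{\cdot1}-\lambda_n(A^{-1})_{\cdot1}Q$ and $|\cdot|=\|\cdot\|_A/(\lambda_n\sqrt t)$. Moreover,

$$|\Delta_Q-\Delta_{Q'}|^2=\mathrm{tr}\{(Q-Q')^2(I+\varepsilon H)\}.$$

**Step 3: a barrier.** Suppose that $(H,W)\in\mathcal V$ and that $\varepsilon$ is small. Then $|\Delta_Q-\Delta_{Q'}|$ is within one percent of $\|Q-Q'\|_F$, and $\varepsilon q$ varies by less than $\varrho^2/4$.

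Let $|\Delta_{\cdot1}-\Delta_{Q_1}|=2\varrho$. For $Q$ outside the annulus in (18), the quadratic term in (19) exceeds $\varrho^2/4$. For $Q$ inside it, $q(Q)>q(Q_1)$. Hence $F_1$ is strictly larger on this sphere than at its center. Similarly, the second inequality in (18) shows that $F_1$ has no global minimizer in the concentric closed ball of radius $4\varrho$.

Let $\mathcal U$ be the product of the ball of radius $2\varrho$ with a large ball for $\Delta_{\cdot2}$. For large $\theta$, the minimum of $F$ on $\mathcal U$ is strictly below its minimum on the boundary. So $F$ has a local minimizer $\Theta_0$ inside $\mathcal U$.

By Lemma 1, every global minimizer satisfies $\|\Theta-L\|\le\|A^{-1}\|w_p$, so its $\Delta$ is bounded uniformly in $\theta$. For large $\theta$, its first block therefore lies outside the ball of radius $4\varrho$. Its Frobenius distance from $\Theta_0$ is thus at least $2\varrho\lambda_n(t/\|A\|)^{1/2}$.

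As $\rho\to\infty$, the envelope $\mathcal E$ converges to $F$ locally uniformly. Initial pairs near $(\Theta_0,0)$ give $\Gamma^{(1)}$ near $\Theta_0$. By (7), the later steps have size $O(\rho^{-1/2})$ and never increase $\mathcal E$. For large $\rho$, the iterates therefore cannot cross the boundary of $\mathcal U$.

**Step 4: probabilities.** In both cases, $\|A\|\le4$ with probability tending to one.

For (a), put $n'=n-d_1+3$, $t=n/n'\in[1,2]$ and $\varepsilon=1/\sqrt{n'}$. The matrix $n\{(A^{-1})_{11}\}^{-1}$ is Wishart with $n'$ degrees of freedom and identity scale. Hence $H$ converges in law to a Gaussian matrix with full support on the symmetric matrices. Also,

$$W-W_0=\frac{\sigma}{t\lambda_n}(I+\varepsilon H)^{1/2}G_3,$$

where $G_3$ is a standard $3\times3$ Gaussian matrix independent of $X$. Since $\sigma/\lambda_n$ is bounded, the probability that $(H,W)\in\mathcal V$ is bounded away from zero.

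For (b), take $t=1$ and the given $\varepsilon$. Since $d/n\to0$, we have $H\to H_0$ in probability. Also, $W-W_0=O_{\mathbb P}(d^{-1/2})$. Hence $(H,W)\in\mathcal V$ with probability tending to one.

These events do not depend on $\theta$, and on them Step 3 applies for all sufficiently large $\theta$. By Fatou's lemma, we can choose a deterministic $\theta=\theta_n$ that satisfies (A2) and loses at most $1/n$ in probability. □
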